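\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[T1]{fontenc}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\sv}{sv}

\title{On the serial correlations of illiquid stocks with linear dynamics and arbitrarily irregular exogenous volatility}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Returns are modelled as a stationary process multiplied by an unknown volatility sequence and by a sequence of zeros and ones, both exogenous. We show that the autocorrelations of the stationary process can be estimated with no smoothness condition on either sequence, provided that its conditional mean is linear. The two sequences only have to satisfy bounds on their average size and on the frequency of non-zero returns. The process has an unknown distribution and is geometrically mixing. It must either have moments of all orders and non-degenerate signs, or satisfy a positivity condition that holds under moderate dependence. A single estimator, built from products of returns with sign patterns, then recovers the whole autocorrelation function at the rate $n^{-1/2}$ up to logarithmic factors. It yields asymptotically valid confidence regions, whether or not the correlations are zero. The logarithmic factors can be removed for ARMA models of known orders. Two counterexamples show that neither linearity nor a bound on the size of the volatility can be dropped.
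\end{abstract}

\vspace*{.4cm}\textit{JEL Classification:} C13; C14; C22; C58.

\newpage

\section{Introduction}
\label{intro}

Serial correlations of returns are the usual starting point for assessing market efficiency and for specifying the ARMA part of a model. For illiquid stocks they are hard to measure. Many returns are equal to zero, and both the frequency of the zeros and the size of the other returns change over time. These features are described by the amplitude modulated model of Parzen (1963),
\begin{equation}\label{model}
r_t=\sigma_ta_ty_t,\qquad t=1,\dots,n,
\end{equation}
where $\sigma_t>0$ is an unknown volatility, $a_t\in\{0,1\}$ indicates a price change, and $(y_t)$ is stationary. The correlations of the price changes are $\rho(h)=corr(y_t,y_{t-h})$. Ra\"{\i}ssi (2020) showed that the classical missing value correction of Dunsmuir and Robinson (1981) is in general biased when volatility and liquidity both vary. He proposed a kernel correction, which is consistent when $\sigma_t$ and the probabilities of non-zero returns are piecewise Lipschitz functions of $t/n$. Its limit distribution was obtained for martingale differences, so that $\rho(h)=0$.

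Smoothness excludes calendar effects, frequent announcements, and any volatility that moves from one day to the next. For \emph{testing} that correlations are zero, it is known to be unnecessary: Giraitis, Li and Phillips (2024) removed it from the tests of Dalla, Giraitis and Phillips (2022). For \emph{estimating} non-zero correlations, the results we know of need more. Guillaumin et al. (2017) allow a rapidly varying modulation, but take it as known. Zhao and Li (2013) study the mean and the long-run variance under an unknown modulation, whose total variation they restrict. If $(y_t)$ is Gaussian, the arcsine law gives $\rho(h)$ from the signs of the returns, which do not involve $\sigma_t$ (see Kedem (1980)). For an unknown distribution, however, the signs do not determine $\rho(h)$; see Proposition \ref{limits}. Autoregressions with heteroscedastic innovations, as in Phillips and Xu (2006), form a different model, which is close to (\ref{model}) when $\sigma_t$ varies slowly.

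The message of this paper is that smoothness is not needed for estimation either, as soon as the conditional mean of $y_t$ is linear in its past. The model then contains one free volatility parameter per observation, an unknown filter of infinite order and an unknown innovation distribution. The volatility cannot be estimated consistently, but the correlations can. We suppose throughout that $(\sigma_t,a_t)$ is exogenous and satisfies two bounds on averages, and that $(y_t)$ satisfies mixing and moment conditions. The results are the following.

\begin{itemize}
\item Under a non-degeneracy condition on the signs (Assumption \ref{signs}), one estimator recovers the autocorrelation function of a general linear process at the rate $n^{-1/2}$ up to logarithms. Its studentized version is asymptotically standard normal (Theorem \ref{main} and Proposition \ref{index}).
\item Under the same condition, the rate $n^{-1/2}$ is attained for ARMA models of known orders (Proposition \ref{arma}). For autoregressions it is enough that all sign patterns can occur, and $4+\nu$ moments suffice (Proposition \ref{ar}).
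\item No consistent estimator exists if the innovations are merely uncorrelated, or if the size of the volatility is unrestricted (Proposition \ref{limits}).
\end{itemize}

Our framework does not contain that of Ra\"{\i}ssi (2020), which allows a nonlinear conditional mean, slower mixing, and some dependence between zeros and price changes. The last result shows that some restriction on the dynamics is the price of an irregular volatility.

\subsection{An example with a weekly pattern}
\label{example}

Suppose that $E(y_t|y_{t-1},y_{t-2},\dots)=\rho y_{t-1}$, that there are no zeros, and that $\sigma_t$ is equal to 3 on one day out of five and to 1 otherwise. The first sample autocorrelation and both corrections mentioned above converge to $9\rho/13$. The reason is that $r_tr_{t-1}$ carries the factor $\sigma_t\sigma_{t-1}$, whereas $r_t^2$ carries $\sigma_t^2$. Consider instead
\begin{equation}\label{simple}
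\frac{\sum_tr_t\sign(r_{t-1})}{\sum_t|r_t|a_{t-1}}.
\end{equation}
The $t$-th terms of the two sums carry the same factor $\sigma_ta_ta_{t-1}$. The ratio of the expectations is therefore $E\{y_t\sign(y_{t-1})\}/E|y_t|=\rho$, whatever the volatility and the zeros.

Products of observations and signs have a long history. They appear in Bussgang (1952), in the Gaussian correlogram estimator of Huzii (1962), and in the Cauchy estimator of So and Shin (1999), where the sign is an instrument. For a general non-Gaussian linear process, ratios such as (\ref{simple}) are not the correlations. Our main step is to prove that they determine the correlations, in a stable way, once single signs are replaced by patterns of a fixed finite number of consecutive signs (Theorem \ref{ident}). The idea is that a linear combination of past values is positive when each value has the sign of its coefficient, so it cannot be orthogonal to all patterns. We combine this with an autoregressive approximation in the manner of Berk (1974), and with standard arguments on Toeplitz operators (see B\"ottcher and Silbermann (1999)).

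The assumptions are given in Section \ref{framework}. Section \ref{estimation} defines the estimator and states its properties. Section \ref{choice} selects the length of the patterns from the data. Section \ref{numerical} contains some exact numerical comparisons, and Section \ref{concl} concludes. The proofs follow the references.

We write $\mathcal F_t=\sigma\{y_j:j\le t\}$, $s_t=\sign(y_t)$ and $\gamma=E|y_t|$, and we set $r_t=a_t=0$ for $t\notin\{1,\dots,n\}$. The Euclidean and spectral norms are denoted by $\|\cdot\|$, the $\ell^1$ norm by $|\cdot|_1$, and the $L^\beta$ norm by $\|\cdot\|_\beta$. For a matrix $T$, let $\sv(T)=\min_{\|c\|=1}\|Tc\|$ and $T^+=(T'T)^{-1}T'$. The constants $C<\infty$ and $\vartheta\in(0,1)$ may change from line to line. They may depend on the law of $(y_t)$, but not on $n$. A statistic that is undefined is set to zero.

\section{The theoretical framework}
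\label{framework}

\begin{assumption}[Linear dynamics]\label{linear}
The process $(y_t)$ is strictly stationary, with $E(y_t)=0$, $E(y_t^2)=1$ and $P(y_t=0)=0$. It satisfies
$$\sum_{j\ge0}\phi_jy_{t-j}=u_t,\qquad E(u_t|\mathcal F_{t-1})=0,$$
where $\phi_0=1$, and $\phi(z)=\sum_j\phi_jz^j$ is analytic and has no zero in a neighbourhood of the closed unit disc.
\end{assumption}

This covers causal and invertible ARMA models with martingale difference innovations, of any orders. The innovations may be skewed and conditionally heteroscedastic.

\begin{assumption}[Weak dependence and moments]\label{mixing}
The strong mixing coefficients of $(y_t)$ satisfy $\alpha(h)\le C\vartheta^h$. Moreover $\|y_t\|_{4+\nu}<\infty$ for some $\nu>0$, and $E(V_t^{-2})<\infty$, where $V_t=E(u_t^2|\mathcal F_{t-1})$.
\end{assumption}

Geometric mixing holds, for instance, for ARMA models whose innovations are iid with a density (Mokkadem (1988)).

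The estimator will use three integers: a fixed pattern length $k$, an autoregressive order $p$, and a number $q$ of instrument lags. For $l\in\mathbb Z$ put
$$w_t(l)=\sigma_ta_t\prod_{j=0}^{k-1}a_{t-l-j},\qquad\bar w(l)=\frac1n\sum_{t=1}^nw_t(l).$$

\begin{assumption}[Volatility and liquidity]\label{paths}
The sequences $(\sigma_t)$ and $(a_t)$ are non-random and may depend on $n$. For all large $n$,
$$\frac1n\sum_{t=1}^n\sigma_t^4\le C\qquad\mbox{and}\qquad\min_{1-p\le l\le q}\bar w(l)\ge\frac1C.$$
\end{assumption}

Nothing links $\sigma_t$ to $\sigma_{t-1}$, and no average has to converge. The volatility may be any function of the zeros, for example of the time elapsed since the last trade. For $k=1$, the second bound only concerns pairs of non-zero returns. Because the sequences may depend on $n$, our limit results hold uniformly over all paths that satisfy Assumption \ref{paths} with a given constant.

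\begin{remark}[Random paths]
If $(\sigma_t,a_t)$ is random, independent of $(y_t)$, and satisfies Assumption \ref{paths} almost surely, the results apply conditionally on it. For $p+q=O(\log^2n)$, the second bound holds almost surely when $\sigma_t\ge\delta$ and $P(a_t=1|a_1,\dots,a_{t-1})\ge\delta$ for some $\delta>0$. Indeed, within the sample, each product of indicators in $w_t(l)$ has conditional expectation at least $\delta^{k+1}$ given the indicators before its first date. It remains to apply Azuma's inequality along the residue classes modulo $p+q+k$, and the Borel--Cantelli lemma.
\end{remark}

The last assumption is not needed for autoregressions of known order. Let $\kappa_t=E(|y_t|\,|\,\mathcal F_{t-1},s_t)$.

\begin{assumption}[Non-degenerate signs]\label{signs}
At least one of the following holds.
\begin{itemize}
\item[(a)] The variables $y_t$ and $1/\kappa_t$ have finite moments of all orders. There is $\delta>0$ such that $P\{(s_1,\dots,s_j)=e\}\ge\delta^j$ for all $j\ge1$ and $e\in\{-1,1\}^j$.
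\item[(b)] $\sum_{h\in\mathbb Z}E(y_hs_0)\cos(h\omega)>0$ for all $\omega$.
\end{itemize}
\end{assumption}

Condition (b) requires no further moments. It holds if $\sum_{h\ne0}|E(y_hs_0)|<\gamma$, that is, under moderate dependence. It also holds for Gaussian processes, for which the sum is proportional to the spectral density. Condition (a) places no restriction on the filter, as the next result shows.

\begin{proposition}\label{primitive}
Let Assumption \ref{linear} hold with $u_t=\tau_t\eta_t$, where $(\eta_t)$ is iid and $\eta_t$ is independent of $\mathcal G_{t-1}=\sigma\{\tau_{j+1},\eta_j:j\le t-1\}$. Suppose that $\eta_t$ has a positive density and moments of all orders, and that for both signs
\begin{equation}\label{excess}
E(\pm\eta_t-x\,|\pm\eta_t>x)\ge C^{-1}(1+|x|)^{-C},\qquad x\in\mathbb R.
\end{equation}
Suppose also that $\tau_t$ stays in a compact subset of $(0,\infty)$, or that $(\log\tau_t)$ is a stationary Gaussian AR(1) process independent of $(\eta_t)$. Then Assumption \ref{signs}(a) holds.
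\end{proposition}

Inequality (\ref{excess}) is satisfied by the normal, Laplace and logistic laws, and by finite mixtures of them.

\section{Serial correlations in presence of an irregular volatility}
\label{estimation}

Let $I_t\in\mathbb R^{2^k}$ be the vector of the indicators
$$I_{t,e}={\bf 1}\{s_t=e_0,\dots,s_{t-k+1}=e_{k-1}\},\qquad e\in\{-1,1\}^k,$$
and define the sign moments $\lambda(l)=E(y_tI_{t-l})/\gamma$ for $l\in\mathbb Z$. The vector $\tilde I_t=a_t\cdots a_{t-k+1}I_t$ is observed. We estimate $\lambda(l)$ by
$$\hat\lambda(l)=\frac1{nD(l)}\sum_{t=1}^nr_t\tilde I_{t-l},\qquad D(l)=\frac1n\sum_{t=1}^n|r_t|\,|\tilde I_{t-l}|_1=\frac1n\sum_{t=1}^nw_t(l)|y_t|.$$
The cancellation seen in Section \ref{example} takes the form
\begin{equation}\label{cancel}
\hat\lambda(l)-\lambda(l)=\frac1{nD(l)}\sum_{t=1}^nw_t(l)\xi_t(l),\qquad\xi_t(l)=y_tI_{t-l}-|y_t|\lambda(l),
\end{equation}
where each $\xi_t(l)$ has mean zero. Since $E(u_tI_{t-i})=0$ for $i\ge1$, the sign moments satisfy equations of Yule--Walker type:
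\begin{equation}\label{yw}
\sum_{j\ge0}\phi_j\lambda(i-j)=0,\qquad i\ge1.
\end{equation}

Let $T$ be the $2^kq\times p$ matrix with blocks $\lambda(i-j)$, $1\le i\le q$, $1\le j\le p$, and let $\ell=(\lambda(1)',\dots,\lambda(q)')'$. Define $\widehat T$ and $\hat\ell$ in the same way from $\hat\lambda$. For $c(z)=1+\sum_{j\ge1}c_jz^j$ put
$$R_h(c)=\frac{\int_{-\pi}^{\pi}\cos(h\omega)|c(e^{\mathrm i\omega})|^{-2}d\omega}{\int_{-\pi}^{\pi}|c(e^{\mathrm i\omega})|^{-2}d\omega},$$
so that $\rho(h)=R_h(\phi)$. Our estimator is
\begin{equation}\label{est}
\hat\rho_{sg}(h)=R_h(\hat\phi),\qquad(\hat\phi_1,\dots,\hat\phi_p)'=-\widehat T^+\hat\ell,
\end{equation}
with $\hat\phi_0=1$ and $\hat\phi_j=0$ for $j>p$. The subscript ``sg'' stands for signs. For a fixed $m$, let $\Gamma(m)=(\rho(1),\dots,\rho(m))'$, and define $\widehat\Gamma_{sg}(m)$ accordingly.

Standard errors can be computed without estimating the volatility. Let $\widehat G$ be the $m\times p$ matrix of the derivatives $\partial R_h/\partial c_j$ at $\hat\phi$. Split $-\widehat G\widehat T^+=(\widehat N_1,\dots,\widehat N_q)$ into $m\times2^k$ blocks, and set
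$$\widehat X_t=\sum_{i=1}^q\sum_{j=0}^p\hat\phi_j\widehat N_i\,\frac{r_t\tilde I_{t-i+j}-|r_t|\,|\tilde I_{t-i+j}|_1\hat\lambda(i-j)}{D(i-j)},\qquad
\widehat\Sigma=\frac1n\sum_{|t-t'|\le M}\widehat X_t\widehat X_{t'}'.$$
Here $M$ is any sequence of integers with $M\ge2(p+q)$, $M/\log n\to\infty$ and $M=O(\log^2n)$.

\subsection{The autoregressive case}

\begin{proposition}\label{ar}
Suppose that $\phi$ is a polynomial of degree at most $p$, with $p$ fixed, and take $k=p$, $q=1$ and $m\le p$. Let Assumptions \ref{linear}--\ref{paths} hold, and let each of the $2^p$ values of $(s_1,\dots,s_p)$ have positive probability. Then $\|\widehat\Sigma\|=O_p(1)$, and as $n\to\infty$,
\begin{equation}\label{clt}
n^{1/2}\,\widehat\Sigma^{-1/2}\{\widehat\Gamma_{sg}(m)-\Gamma(m)\}\stackrel{d}{\longrightarrow}\mathcal N(0,\mathrm{Id}_m).
\end{equation}
\end{proposition}

The condition on the signs holds whenever the conditional law of $u_t$ is unbounded in both directions, as in the usual GARCH models. The rank condition for the instruments is part of the conclusion.

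\subsection{The general linear case}

When the filter has infinite order, (\ref{yw}) is a Wiener--Hopf system. Such a system may have several solutions, and its finite sections may be exponentially ill-conditioned. The next theorem shows that both problems disappear once the patterns reach a certain finite length.

\begin{theorem}\label{ident}
Let Assumptions \ref{linear}, \ref{mixing} and \ref{signs} hold, and take $q=2p$. There is a finite $k_0$, depending only on the law of $(y_t)$, with the following properties.
\begin{itemize}
\item[(i)] If $k\ge k_0$, then $\phi$ is the only square summable solution of (\ref{yw}) with $\phi_0=1$, and $\sv(T)\ge p^{-C}$ for all large $p$.
\item[(ii)] If $k<k_0$, then $\sv(T)\le C\vartheta^p$.
\item[(iii)] Under Assumption \ref{signs}(b), $k_0=1$ and $\sv(T)\ge1/C$ for all large $p$.
\end{itemize}
\end{theorem}

We now let the order grow, with
\begin{equation}\label{tuning}
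q=2p,\qquad p/\log n\to\infty,\qquad p=O(\log^2n).
\end{equation}
Our main result is the following.

\begin{theorem}\label{main}
Fix $k\ge k_0$ and $m\ge1$. Under (\ref{tuning}) and Assumptions \ref{linear}--\ref{signs}, as $n\to\infty$:
\begin{itemize}
\item[(i)] $\sum_{h\ge1}|\hat\rho_{sg}(h)-\rho(h)|=O_p\{n^{-1/2}(\log n)^C\}$;
\item[(ii)] the convergence (\ref{clt}) holds, and $\|\widehat\Sigma\|=O_p\{(\log n)^C\}$;
\item[(iii)] under Assumption \ref{signs}(b), $\|\widehat\Sigma\|=O_p(1)$ and $\widehat\Gamma_{sg}(m)-\Gamma(m)=O_p(n^{-1/2})$.
\end{itemize}
\end{theorem}

For ARMA models the logarithms can be removed under Assumption \ref{signs}(a) as well. Suppose that $\phi=Q_1/Q_2$, where $Q_1$ and $Q_2$ are coprime polynomials of known degrees with constant term one. Let $\theta_0$ collect their other coefficients, and let $\phi_\theta$ be the filter associated with a generic $\theta$. Suppose that $\theta_0$ is interior to a compact set $\Theta$ on which neither polynomial has a zero in the closed unit disc. Write $c^{(p)}=(c_1,\dots,c_p)'$, and let $\hat\theta$ minimize $\|\hat\ell+\widehat T\phi_\theta^{(p)}\|$ over $\Theta$.

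\begin{proposition}\label{arma}
In this setting, and under the conditions of Theorem \ref{main}, $\hat\theta-\theta_0=O_p(n^{-1/2})$ and $\sum_{h\ge1}|R_h(\phi_{\hat\theta})-\rho(h)|=O_p(n^{-1/2})$.
\end{proposition}

\subsection{Two conditions that cannot be dropped}

Let $(\eta_t)$ be iid standard normal, and let $(\tau_t)$ be an independent iid sequence, uniform on $\{1,2\}$. Consider the three processes
$$y_t\propto\eta_t+\tfrac12\eta_{t-1},\qquad y_t^*\propto\tau_ty_t,\qquad y_t^\dagger\propto\eta_t^3+\tfrac18\eta_{t-1}^3,$$
each scaled to have unit variance. Their first autocorrelations are $2/5$, $9/25$ and $8/65$. The first and the third satisfy Assumptions \ref{linear}, \ref{mixing} and \ref{signs}(a), by Proposition \ref{primitive}. The second is 1-dependent and has all its moments. It has an invertible MA(1) representation, but with innovations that are only uncorrelated.

\begin{proposition}\label{limits}
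Let $a_t=1$ for all $t$.
\begin{itemize}
\item[(i)] No estimator of $\rho(1)$ is consistent under both $(y_t)$ and $(y^*_t)$ for every sequence $(\sigma_t)$ with values in $[1,2]$.
\item[(ii)] The processes $(y_t)$ and $(y_t^\dagger)$ have the same signs. No estimator of $\rho(1)$ is consistent under both for every sequence $(\sigma_t)$ with values in $(0,\infty)$.
\end{itemize}
\end{proposition}

A statistic that is exactly invariant to the volatility is a function of the signs. By (ii), no such statistic is consistent over our model, even for bounded volatilities. The estimator (\ref{est}) uses the magnitudes, and it eliminates the volatility only on average.

\section{An index for choosing the pattern length}
\label{choice}

The length $k_0$ is unknown, but the gap between parts (i) and (ii) of Theorem \ref{ident} reveals it. Let $\hat\iota_k=\sv(\widehat T)$ be computed with patterns of length $k$, and define
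$$\hat k=\min\{k\ge1:\hat\iota_k>n^{-1/4}\},$$
with $\hat k=1$ if this set is empty.

\begin{proposition}\label{index}
Let (\ref{tuning}) and Assumptions \ref{linear}--\ref{signs} hold, with $k=k_0$ in Assumption \ref{paths}. Then $P(\hat k=k_0)\to1$. Consequently Theorem \ref{main} and Proposition \ref{arma} remain true with $\hat k$ in place of $k$.
\end{proposition}

With this choice, (\ref{est}) is a single estimator for the whole model. It uses no knowledge of the volatility, of the filter or of the distribution of the innovations.

\section{Numerical illustrations}
\label{numerical}

The figures in this section are exact limits, not simulations. Take $k=p=q=m=1$. If $(y_t)$ is iid standard normal, the expansion (\ref{expansion}) below gives the asymptotic variance
$$\frac\pi2\cdot\frac{n^{-1}\sum_tw_t(1)^2}{\bar w(1)^2}$$
for $\hat\rho_{sg}(1)$. Table \ref{tab} compares it with the estimator $\hat\rho_{vpr}(1)$ of Ra\"{\i}ssi (2020) when there are no zeros, in which case the latter is asymptotically the sample autocorrelation.

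\begin{table}[h]
\centering
\caption{Probability limits for an AR(1) process with coefficient $\rho$, and asymptotic variances for Gaussian white noise.}
\label{tab}
\begin{tabular}{|l|c|c||c|c|}\hline
 &\multicolumn{2}{c||}{Limit}&\multicolumn{2}{c|}{Variance}\\
Volatility & vpr & sg & vpr & sg\\\hline
Constant & $\rho$ & $\rho$ & 1.00 & 1.57\\
4 on the first tenth of the sample, then 1 & $\rho$ & $\rho$ & 4.24 & 2.32\\
3 on one day out of five, 1 otherwise & $0.69\rho$ & $\rho$ & 0.62 & 2.08\\\hline
\end{tabular}
\end{table}

With a constant volatility, the signs cost a factor $\pi/2$ in variance. With a short turbulent period they are more accurate, although both estimators are consistent. In the last row, the small variance of $\hat\rho_{vpr}(1)$ comes with a shrinkage towards zero that makes it inconsistent.

\section{Conclusion}
\label{concl}

Correcting the correlations of an illiquid stock does not require tracking its volatility or its liquidity. If these are exogenous and the price changes have linear dynamics, then, under the conditions of Section \ref{framework}, sign moments give nearly parametric rates and valid confidence regions along arbitrarily irregular paths.

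Some questions remain open. We do not know whether the logarithms in Theorem \ref{main}(ii) are needed under Assumption \ref{signs}(a). Filters of infinite order are not covered when the innovations have polynomial tails and Assumption \ref{signs}(b) fails. Our results are uniform in the paths but pointwise in the law of $(y_t)$, and we make no claim of efficiency. The finite sample choice of $p$, $M$ and $k$ has not been studied.

\section*{References}
\begin{description}
\item[]{\sc Berk, K.N.} (1974) Consistent autoregressive spectral estimates. \textit{Annals of Statistics} 2, 489-502.
\item[]{\sc B\"ottcher, A., and Silbermann, B.} (1999) \textit{Introduction to Large Truncated Toeplitz Matrices}. Springer, New York.
\item[]{\sc Bussgang, J.J.} (1952) Crosscorrelation functions of amplitude-distorted Gaussian signals. MIT Research Laboratory of Electronics, Technical Report 216.
\item[]{\sc Combes, J.M., and Thomas, L.} (1973) Asymptotic behaviour of eigenfunctions for multiparticle Schr\"odinger operators. \textit{Communications in Mathematical Physics} 34, 251-270.
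\item[]{\sc Dalla, V., Giraitis, L., and Phillips, P.C.B.} (2022) Robust tests for white noise and cross-correlation. \textit{Econometric Theory} 38, 913-941.
\item[]{\sc Davydov, Y.A.} (1968) Convergence of distributions generated by stationary stochastic processes. \textit{Theory of Probability and its Applications} 13, 691-696.
\item[]{\sc Dunsmuir, W., and Robinson, P.M.} (1981) Estimation of time series models in the presence of missing data. \textit{Journal of the American Statistical Association} 76, 560-568.
\item[]{\sc Giraitis, L., Li, Y., and Phillips, P.C.B.} (2024) Robust inference on correlation under general heterogeneity. \textit{Journal of Econometrics} 240, 105691.
\item[]{\sc Guillaumin, A.P., Sykulski, A.M., Olhede, S.C., Early, J.J., and Lilly, J.M.} (2017) Analysis of non-stationary modulated time series with applications to oceanographic surface flow measurements. \textit{Journal of Time Series Analysis} 38, 668-710.
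\item[]{\sc Huzii, M.} (1962) On a simplified method of the estimation of the correlogram for a stationary Gaussian process. \textit{Annals of the Institute of Statistical Mathematics} 14, 259-268.
\item[]{\sc Kedem, B.} (1980) \textit{Binary Time Series}. Marcel Dekker, New York.
\item[]{\sc Mokkadem, A.} (1988) Mixing properties of ARMA processes. \textit{Stochastic Processes and their Applications} 29, 309-315.
\item[]{\sc Parzen, E.} (1963) On spectral analysis with missing observations and amplitude modulation. \textit{Sankhy\=a, Series A} 25, 383-392.
\item[]{\sc Phillips, P.C.B., and Xu, K.L.} (2006) Inference in autoregression under heteroskedasticity. \textit{Journal of Time Series Analysis} 27, 289-308.
\item[]{\sc Ra\"{\i}ssi, H.} (2020) On the correlation analysis of illiquid stocks. arXiv:2008.06168.
\item[]{\sc So, B.S., and Shin, D.W.} (1999) Cauchy estimators for autoregressive processes with applications to unit root tests and confidence intervals. \textit{Econometric Theory} 15, 165-176.
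\item[]{\sc Volkonskii, V.A., and Rozanov, Y.A.} (1959) Some limit theorems for random functions I. \textit{Theory of Probability and its Applications} 4, 178-197.
\item[]{\sc Zhao, Z., and Li, X.} (2013) Inference for modulated stationary processes. \textit{Bernoulli} 19, 205-227.
\end{description}

\newpage

\section*{Proofs}

We write $L_n$ for a quantity of the form $C(\log n)^C$, which may change from line to line. We use the inequality of Davydov (1968): if $U$ and $U'$ are functions of $(y_j)_{j\le t}$ and $(y_j)_{j\ge t+h}$ respectively, then for $\beta>2$,
$$|\cov(U,U')|\le C\|U\|_\beta\|U'\|_\beta\,\alpha(h)^{1-2/\beta}.$$
It has two immediate consequences. First, $\|\lambda(l)\|\le C\vartheta^{|l|}$, because $E(y_t)=0$. Second, if each $U_t$ is a function of the $y_j$ with $|j-t|\le L_n$, then
\begin{equation}\label{varbound}
\var\Big(\sum_tU_t\Big)\le L_n\sum_t\|U_t\|_{2+\nu/2}^2.
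\end{equation}

We begin with two lemmas. The first removes the factor $L_n$ for the sums in (\ref{cancel}).

\begin{lemma}\label{uniform}
Under Assumptions \ref{linear}--\ref{paths}, $\sup_lE\|\sum_tw_t(l)\xi_t(l)\|^2\le Cn$.
\end{lemma}

\begin{proof}
As $\sum_tw_t(l)^2\le Cn$, it is enough to show that $\|E\{\xi_0(l)\xi_h(l)'\}\|\le C\vartheta^h$ for $h\ge0$, uniformly in $l$. If $h\ge2(|l|+k)$, the dates involved in the two factors are at least $h/2$ apart, and Davydov's inequality applies. Otherwise $|l|>h/2-k$, so the terms that contain $\lambda(l)$ are $O(\vartheta^h)$. The remaining term is $E(y_0y_hI_{-l}I_{h-l}')$. If $l\ge0$, the centred factor $y_h$ comes at least $h/2-k$ periods after all the others. If $l<0$, the centred factor $y_0$ comes at least $h/2-2k$ periods before all the others. Davydov's inequality applies in both cases.
\end{proof}

The second lemma reduces inference to a lower bound on $\sv(T)$. Let $G$ be the $m\times p$ matrix of the derivatives $\partial R_h/\partial c_j$ at $\phi$, and let $N=(N_1,\dots,N_q)=-GT^+$.

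\begin{lemma}\label{inference}
Let Assumptions \ref{linear}--\ref{paths} hold. Suppose either that (\ref{tuning}) holds, or that $p\ge m$ and $q$ are fixed and $\phi$ has degree at most $p$. If $\sv(T)\ge1/L_n$, then conclusions (i) and (ii) of Theorem \ref{main} hold. If in addition $\sum_i\|N_i\|\le C$, then $\|\widehat\Sigma\|=O_p(1)$ and $\widehat\Gamma_{sg}(m)-\Gamma(m)=O_p(n^{-1/2})$.
\end{lemma}

\begin{proof}
In both settings $\sum_{j>p}|\phi_j|=O(n^{-2})$, so (\ref{yw}) gives
\begin{equation}\label{trunc}
\max_{i\ge1}\Big\|\sum_{j=0}^p\phi_j\lambda(i-j)\Big\|=O(n^{-2}).
\end{equation}

\emph{Step 1: expansion.} Apply (\ref{varbound}) to $D(l)$ and to the sum in (\ref{cancel}), and add the bounds over the $p+q$ lags. Since $\bar w(l)\ge1/C$, we obtain
\begin{equation}\label{rate}
\max_{1-p\le l\le q}\big\{|D(l)-\gamma\bar w(l)|+\|\hat\lambda(l)-\lambda(l)\|\big\}+\|\widehat T-T\|=O_p(L_nn^{-1/2}).
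\end{equation}
This bound does not use the condition on $\sv(T)$. With that condition, $\widehat T$ has full column rank with probability tending to one, and $\|\widehat T^+-T^+\|=O_p(L_nn^{-1/2})$. Put $\hat g=\hat\ell+\widehat T\phi^{(p)}$. By (\ref{trunc}), its $i$-th block is
$$\hat g_i=\sum_{j=0}^p\phi_j\{\hat\lambda(i-j)-\lambda(i-j)\}+O(n^{-2}).$$
Since $\hat\phi^{(p)}-\phi^{(p)}=-\widehat T^+\hat g$, we get $|\hat\phi-\phi|_1=O_p(L_nn^{-1/2})$.

The function $\phi(z)\phi(1/z)$ is invertible in the Banach algebra of absolutely convergent Fourier series, where inversion is analytic. Hence $c\mapsto(R_h(c))_{h\ge1}$ is a map into $\ell^1$ with bounded first and second derivatives on an $\ell^1$ neighbourhood of $\phi$. This proves (i). It also gives $\widehat\Gamma_{sg}(m)-\Gamma(m)=N\hat g+O_p(L_n/n)$. By (\ref{cancel}) and (\ref{rate}),
\begin{equation}\label{expansion}
N\hat g=\frac1n\sum_{t=1}^nX_t+O_p\Big(\frac{L_n}n\Big),\qquad X_t=\sum_{i=1}^q\sum_{j=0}^p\phi_jN_i\frac{w_t(i-j)}{\gamma\bar w(i-j)}\xi_t(i-j).
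\end{equation}
The vector $X_t$ is centred, satisfies $\|X_t\|\le L_n\sigma_t|y_t|$, and is a function of the $y_j$ with $t-q-k<j<t+p$. Let $\Sigma_n=n^{-1}\var(\sum_tX_t)$. Then $\|\Sigma_n\|\le L_n$ by (\ref{varbound}). If $\sum_i\|N_i\|\le C$, Lemma \ref{uniform} and Minkowski's inequality give
\begin{equation}\label{rootn}
\|\Sigma_n\|\le C\qquad\mbox{and}\qquad N\hat g=O_p(n^{-1/2}).
\end{equation}
The proof of (\ref{rootn}) applies to any non-random matrix $N$ with a fixed number of rows and $\sum_i\|N_i\|\le C$.

By the conditions on $M$ and Davydov's inequality, the covariances below between terms more than $M$ periods apart add up to less than any power of $1/n$. We neglect them without further mention.

\emph{Step 2: the eigenvalues of $\Sigma_n$ are bounded away from zero.} We first show that a fixed number $j_0$ of initial columns of $G$ have rank $m$. For fixed $p$ this holds with $j_0=p$, because the ordinary Yule--Walker equations express the coefficients as a smooth function of $\rho(1),\dots,\rho(p)$. In general, with $f$ the spectral density of $(y_t)$,
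\begin{equation}\label{gradient}
\frac{\partial R_h}{\partial c_j}(\phi)=-2\int_{-\pi}^\pi\{\cos(h\omega)-\rho(h)\}f(\omega)\,\mathrm{Re}\frac{e^{\mathrm ij\omega}}{\phi(e^{\mathrm i\omega})}\,d\omega.
\end{equation}
Suppose that $\sum_{h\le m}x_h\,\partial R_h/\partial c_j=0$ for all $j\ge1$. Taking the directions $z^j\phi(z)$, we see that $f(\omega)\sum_hx_h\{\cos(h\omega)-\rho(h)\}$ is orthogonal to $\cos(j\omega)$ for all $j\ge1$. This function is even and has integral zero, so it vanishes, and $x=0$. This gives $j_0$.

Fix a unit vector $x\in\mathbb R^m$; the bounds that follow are uniform in $x$. Put
$$W_t=\sum_{i=1}^qx'N_iI_{t-i},\qquad v^2=\frac{E(u_t^2W_t^2)}{\gamma^2},\qquad Y_t=\frac{W_t}\gamma\sum_{j=0}^p\phi_jy_{t-j}.$$
The variable $W_t$ is $\mathcal F_{t-1}$-measurable, and $|W_t|\le L_n$. As $NT=-G$, we have $E(W_ty_{t-j})=-\gamma(x'G)_j$ for $1\le j\le p$. By the Cauchy--Schwarz inequality and Assumption \ref{mixing},
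$$\gamma^2(x'G)_j^2\le E(W_t^2V_t)\,E(y_{t-j}^2/V_t)\le Cv^2.$$
Taking the maximum over $j\le j_0$ gives $v^2\ge1/C$. Next, $Y_t$ differs from the martingale difference $u_tW_t/\gamma$ by $O(L_nn^{-2})$ in $L^2$. Therefore
$$\var(Y_0)=v^2+o(1),\qquad\sum_{t\ne0}|\cov(Y_0,Y_t)|=o(1).$$

Let $\chi(l)=\sum_{t\in\mathbb Z}\cov(\xi_0(l),Y_t)$. By stationarity,
$$\chi(i-j)=\sum_t\cov(y_{-j}I_{-i},Y_t)-\lambda(i-j)\sum_t\cov(|y_0|,Y_t).$$
For each $l$, the weights $w_t(l)/\bar w(l)$ add up to $n$. Using (\ref{trunc}), we obtain
$$\sum_{t=1}^n\sum_{t'\in\mathbb Z}\cov(x'X_t,Y_{t'})=\frac n\gamma\sum_{i,j}\phi_jx'N_i\chi(i-j)=n\Big\{\sum_t\cov(Y_0,Y_t)+o(1)\Big\}.$$
Thus $\bar Y=\sum_{t=1-M}^{n+M}Y_t$ has covariance $nv^2(1+o(1))$ with $\sum_tx'X_t$, and its variance is also $nv^2(1+o(1))$. The Cauchy--Schwarz inequality yields $x'\Sigma_nx\ge v^2(1+o(1))\ge1/C$.

\emph{Step 3: normality.} For a unit vector $x$ let $U_t=n^{-1/2}x'\Sigma_n^{-1/2}X_t$. Then $\var(\sum_tU_t)=1$ and $|U_t|\le L_nn^{-1/2}\sigma_t|y_t|$. Split $\{1,\dots,n\}$ into alternating long blocks of length $\lfloor n^{1/4}\rfloor$ and short blocks of length $M$. The short blocks contain at most $L_nn^{3/4}$ dates. By (\ref{varbound}), the Cauchy--Schwarz inequality and $\sum_t\sigma_t^4\le Cn$, their contribution has variance at most $L_nn^{-1/8}$. Hence the variances of the long block sums add up to $1+o(1)$.

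By the inequality of Volkonskii and Rozanov (1959), the joint characteristic function of the long block sums differs from the product of the marginal ones by at most $16n\,\alpha(M-p-q-k)\to0$. Their fourth moments add up to at most $n^{3/4}\sum_tE(U_t^4)\le L_nn^{-1/4}$. Lyapunov's theorem and the Cram\'er--Wold device give
$$n^{-1/2}\Sigma_n^{-1/2}\sum_{t=1}^nX_t\stackrel d\longrightarrow\mathcal N(0,\mathrm{Id}_m).$$

\emph{Step 4: the covariance estimator.} By Step 1, $\|\widehat X_t-X_t\|\le O_p(L_nn^{-1/2})\sigma_t|y_t|$, with a factor that does not depend on $t$. Replacing $\widehat X_t$ by $X_t$ therefore changes $\widehat\Sigma$ by $O_p(L_nn^{-1/2})$. The entries of $X_t\sum_{|t'-t|\le M}X_{t'}'$ have $L^{2+\nu/2}$ norms at most $L_n\sigma_t\sum_{|t'-t|\le M}\sigma_{t'}$. The squares of these bounds add up to at most $L_nn$. By (\ref{varbound}),
$$\widehat\Sigma-\Sigma_n=O_p(L_nn^{-1/2}).$$
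With Step 2, this gives $\widehat\Sigma^{-1/2}\Sigma_n^{1/2}\to\mathrm{Id}_m$ in probability. Conclusion (ii) now follows from Steps 1 and 3, and the last assertion of the lemma from (\ref{rootn}).
\end{proof}

\begin{proof}[Proof of Proposition \ref{primitive}]
The process $(y_t)$ is a causal filter of $(u_t)$ with summable coefficients. So it has all its moments, and $\mathcal F_t\subset\mathcal G_t$. Let $\mu_t=y_t-u_t=-\sum_{j\ge1}\phi_jy_{t-j}$. By (\ref{excess}),
$$E(|y_t|\,|\,\mathcal G_{t-1},s_t)\ge C^{-1}\tau_t(1+|\mu_t|/\tau_t)^{-C}.$$
The inverse of the right side has all its moments. By Jensen's inequality, so has $1/\kappa_t$.

For $t\ge1$, the part of $\mu_t$ that comes from $y_0,y_{-1},\dots$ is bounded in absolute value by the finite variable $\Omega=\sum_{i\ge0}|y_{-i}|\sup_{j>i}|\phi_j|$. Let $K\subset(0,\infty)$ be the compact set containing $\tau_t$ in the first case, and $K=[1,2]$ in the second. Choose $C_0$ such that $\{\Omega\le C_0,\tau_1\in K\}\in\mathcal G_0$ has positive probability. On the event
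$$\{\Omega\le C_0,\ \tau_t\in K,\ |y_1|\le2,\dots,|y_{t-1}|\le2\},$$
we have $|\mu_t|\le C_0+2|\phi|_1$. The functions $(\mu,\tau)\mapsto P\{\pm(\mu+\tau\eta_t)\in[1,2]\}$ are continuous and positive. So on this event, for either sign,
$$P(\pm y_t\in[1,2],\ \tau_{t+1}\in K\,|\,\mathcal G_{t-1})\ge\delta_0>0.$$
In the second case we have used that $(\tau_t)$ is Markov and independent of $(\eta_t)$. By induction, every pattern of length $j$ has probability at least $\delta_0^jP(\Omega\le C_0,\tau_1\in K)$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{ar}]
Let $c\in\mathbb R^p$ be non-zero, and choose the pattern $e$ so that $e_{j-1}c_j=|c_j|$ for all $j$. The corresponding entry of $Tc$ is
$$\gamma^{-1}E\Big(I_{-1,e}\sum_{j=1}^pc_jy_{-j}\Big)=\gamma^{-1}E\Big(I_{-1,e}\sum_{j=1}^p|c_j||y_{-j}|\Big)>0.$$
So the fixed matrix $T$ has full column rank. The matrix $N$ is also fixed, and Lemma \ref{inference} applies.
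\end{proof}

\begin{proof}[Proof of Theorem \ref{ident}]
Define
$$b_j=\gamma^{-1}E(u_{-j}I_0)=\sum_{i\ge0}\phi_i\lambda(-j-i),\qquad B_k(z)=\sum_{j\ge0}b_jz^j.$$
The $b_j$ decay geometrically, so the components $B_{k,e}$ of $B_k$ are analytic near the closed unit disc. By (\ref{yw}), on the unit circle,
\begin{equation}\label{factor}
\phi(z)\sum_{l\in\mathbb Z}\lambda(l)z^l=B_k(1/z).
\end{equation}
Let $\mathcal Z_k$ be the set of common zeros of the $B_{k,e}$ in the closed disc. For $k=1$ we have $\lambda(0)=(1/2,-1/2)'\ne0$, so $B_1\not\equiv0$ and $\mathcal Z_1$ is finite. Each indicator of length $k$ is a sum of two indicators of length $k+1$, so $\mathcal Z_{k+1}\subset\mathcal Z_k$. We define $k_0$ as the smallest $k$ for which $\mathcal Z_k$ has no point in the open disc.

\emph{Step 1: $k_0$ is finite under Assumption \ref{signs}(a).} As $\mathcal Z_1$ is finite and the sets decrease, it suffices to show that each $\zeta$ with $|\zeta|<1$ lies outside some $\mathcal Z_k$. Put
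$$Z=\sum_{j\ge0}\zeta^ju_{-j}=\sum_{j\ge0}c_jy_{-j},\qquad\mbox{where}\quad\sum_jc_jz^j=\frac{\phi(z)}{1-\zeta z}.$$
Then $c_0=1$ and $\sum_{j\ge k}|c_j|\le C_1\vartheta_1^k$, where $C_1$ and $\vartheta_1<1$ do not depend on $k$. Choose signs $e_j$ with $e_j\mathrm{Re}\,c_j=|\mathrm{Re}\,c_j|$, and let $A=\{s_{-j}=e_j,\ 0\le j<k\}$. Then $\gamma B_{k,e}(\zeta)=E(Z{\bf 1}_A)$, and on $A$,
$$\mathrm{Re}\,Z\ge|y_0|-\sum_{j\ge k}|c_j||y_{-j}|.$$
Let $\beta>1$. The event $A$ is determined by $\mathcal F_{-1}$ and $s_0$. By the Cauchy--Schwarz and H\"older inequalities,
$$E(|y_0|{\bf 1}_A)=E(\kappa_0{\bf 1}_A)\ge\frac{P(A)^2}{E(\kappa_0^{-1}{\bf 1}_A)}\ge\frac{P(A)^{1+1/\beta}}{\|1/\kappa_0\|_\beta},$$
while $E(|y_{-j}|{\bf 1}_A)\le\|y_0\|_\beta P(A)^{1-1/\beta}$. Since $P(A)\ge\delta^k$,
$$\gamma\,\mathrm{Re}\,B_{k,e}(\zeta)\ge P(A)^{1-1/\beta}\Big\{\frac{\delta^{2k/\beta}}{\|1/\kappa_0\|_\beta}-C_1\vartheta_1^k\|y_0\|_\beta\Big\}.$$
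Fix $\beta$ so large that $\delta^{2/\beta}>\vartheta_1$. The right side is then positive for large $k$, so $\zeta\notin\mathcal Z_k$.

\emph{Step 2: $\mathcal Z_1$ is empty under Assumption \ref{signs}(b).} For $k=1$, the component of $\lambda(l)$ associated with $e=+1$ is $E(y_ls_0)/(2\gamma)$. Its generating function has a positive real part on the unit circle. So it has no zero there, and its winding number is zero. The same is true of $\phi$. By (\ref{factor}) and the argument principle, $B_{1,+1}$ has no zero in the closed disc.

\emph{Step 3: an operator form of (\ref{yw}).} For a complex sequence $c=(c_j)_{j\ge1}\in\ell^2$, let $(\mathcal Tc)_i=\sum_{j\ge1}\lambda(i-j)c_j$, $i\ge1$. The operator $\mathcal T$ is bounded, and $T$ is its upper left corner. Define $x=(x_j)_{j\ge1}$ by $\sum_jx_jz^j=\phi(z)^{-1}\sum_jc_jz^j$. The map $c\mapsto x$ is bounded with a bounded inverse, and $\sum_jc_jy_{-j}=\sum_jx_ju_{-j}$. Since $E(u_{-j}I_{-i})=0$ for $j<i$,
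$$(\mathcal Tc)_i=\gamma^{-1}E\Big(I_{-i}\sum_{j\ge1}x_ju_{-j}\Big)=\sum_{j\ge0}b_jx_{i+j}.$$
In other words $\mathcal Tc=B_k(S)x$, where $(Sx)_i=x_{i+1}$ is the backward shift on $\ell^2$.

\emph{Step 4: proof of (i) and (iii).} Let $k\ge k_0$. Write each component that is not identically zero as $B_{k,e}=\Delta_eF_e$. Here $\Delta_e$ is a polynomial with all its roots in the closed disc, and $F_e$ is analytic and zero-free near that disc. Let $\Delta$ be the monic greatest common divisor of the $\Delta_e$, and let $d$ be its degree. Its roots belong to $\mathcal Z_k$, so they lie on the unit circle. Under Assumption \ref{signs}(b), $d=0$ by Step 2.

By B\'ezout's identity there are polynomials $H_e$ such that $\Delta=\sum_e(H_e/F_e)B_{k,e}$. The functions $H_e/F_e$ have summable coefficients, and $\|S\|=1$. Hence
\begin{equation}\label{bezout}
\|\Delta(S)x\|\le C\|\mathcal Tc\|.
\end{equation}
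For $|\zeta|=1$, the operator $S-\zeta$ is injective on $\ell^2$. So $\mathcal T$ is injective, which is the uniqueness statement in (i).

Now let $c$ be supported on $\{1,\dots,p\}$, with $\|c\|=1$, and let $x^\circ$ be the restriction of $x$ to $\{1,\dots,2p\}$. The coefficients of $1/\phi$ and the $\lambda(l)$ decay geometrically, so
$$\|x-x^\circ\|\le C\vartheta^p,\qquad\|\mathcal Tc\|\le\|Tc\|+C\vartheta^p.$$
The sequences supported on $\{1,\dots,2p\}$ form a space that is invariant under $S$, and $S^{2p}=0$ on it. For $|\zeta|=1$, the inverse of $S-\zeta$ on this space is $-\sum_{j<2p}\zeta^{-j-1}S^j$, which has norm at most $2p$. With (\ref{bezout}), for large $p$,
$$1/C\le\|x^\circ\|\le(2p)^d\|\Delta(S)x^\circ\|\le Cp^d(\|Tc\|+\vartheta^p).$$
Thus $\sv(T)\ge p^{-d}/C$ for large $p$. This proves (i) and (iii).

\emph{Step 5: proof of (ii).} If $k<k_0$, then $B_k(\zeta)=0$ for some $|\zeta|<1$. Take $x_j=\zeta^{j-1}$. Then $Sx=\zeta x$, so the associated $c$ satisfies $\mathcal Tc=0$. It has $c_1=1$ and decays geometrically, so $\|Tc^{(p)}\|\le C\vartheta^p$. The real part of $c^{(p)}$ has norm at least one and satisfies the same bound.
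\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
By Theorem \ref{ident}(i), $\sv(T)\ge1/L_n$, so (i) and (ii) follow from Lemma \ref{inference}.

For (iii) we must show that $\sum_i\|N_i\|\le C$. We use exponential weights, as in Combes and Thomas (1973). Let $\mathcal E$ multiply the $i$-th coordinate, or the $i$-th block, by $e^{\varepsilon i}$. Let $T_\varepsilon=\mathcal ET\mathcal E^{-1}$, whose blocks are $e^{\varepsilon(i-j)}\lambda(i-j)$. For small $\varepsilon>0$,
$$\|T_{\pm\varepsilon}-T\|\le\sum_l|e^{\pm\varepsilon l}-1|\,\|\lambda(l)\|\le C\varepsilon.$$
Since $\sv(T)\ge1/C$, the matrix $T_{-\varepsilon}'T_\varepsilon$ has a bounded inverse for a small $\varepsilon$ that does not depend on $p$. By (\ref{gradient}), the columns of $G$ are Fourier coefficients of functions analytic near the unit circle. They decay geometrically, so $\|\mathcal EG'\|\le C$ for small $\varepsilon$. Therefore
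$$\mathcal EN'=-T_\varepsilon(T_{-\varepsilon}'T_\varepsilon)^{-1}\mathcal EG'$$
is bounded, which gives $\|N_i\|\le Ce^{-\varepsilon i}$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{arma}]
The coefficients of $\phi_\theta$ and their first two derivatives decay geometrically, uniformly on $\Theta$. Since $Q_1$ and $Q_2$ are coprime with exact degrees, $\phi_\theta=\phi$ only at $\theta_0$, and the derivative $J_\infty$ of $\theta\mapsto\phi_\theta$ at $\theta_0$ is injective. By compactness,
$$\|\phi_\theta^{(p)}-\phi^{(p)}\|\ge\|\theta-\theta_0\|/C-C\vartheta^p,\qquad\theta\in\Theta.$$
By the definition of $\hat\theta$, we have $\|\widehat T(\phi_{\hat\theta}^{(p)}-\phi^{(p)})\|\le2\|\hat g\|$. Theorem \ref{ident}(i) and (\ref{rate}) then give $\hat\theta-\theta_0=O_p(L_nn^{-1/2})$.

Let $J$ consist of the first $p$ rows of $J_\infty$, and put $H=TJ$. With probability tending to one $\hat\theta$ is interior, and expanding the first order condition gives
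$$H'\hat g+H'H(\hat\theta-\theta_0)=O_p(L_n/n).$$
The $i$-th block of $H$ has norm at most $C\vartheta^i$. Moreover $H'H$ converges to $(\mathcal TJ_\infty)'\mathcal TJ_\infty$, which is positive definite because $\mathcal T$ is injective. So (\ref{rootn}) applies with $(H'H)^{-1}H'$ in place of $N$, and $\hat\theta-\theta_0=O_p(n^{-1/2})$. The second assertion follows from the smoothness of $c\mapsto(R_h(c))_h$ in $\ell^1$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{limits}]
An estimator that is consistent for every path in a set remains consistent when the path is drawn at random from that set, independently of the stationary process. This follows by dominated convergence.

(i) Apply the estimator to $r_t=\tau_ty_t$. Seen as $(y_t)$ with the random volatility $\tau_t$, these data make it converge to $2/5$. But $r_t=\sqrt{5/2}\,y_t^*$, and $\sqrt{5/2}\in[1,2]$, so it also converges to $9/25$. This is a contradiction.

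(ii) The ratio $y_t^\dagger/y_t$ is a positive multiple of $\eta_t^2-\eta_t\eta_{t-1}/2+\eta_{t-1}^2/4$. This quadratic form is positive definite. So the signs agree, and $C_2=E|\log(y_t^\dagger/y_t)|$ is finite and positive. Draw the $\log\sigma_t$, $t\ge1$, independently and uniformly on $[0,2^{t+1}C_2]$. Given $(\eta_t)$, the laws of $\sigma_ty_t$ and $\sigma_ty_t^\dagger$ are within $|\log(y_t^\dagger/y_t)|/(2^{t+1}C_2)$ in total variation. Sum over $t$ and take expectations. The laws of the two infinite sequences are then within $1/2$ in total variation. An estimator that converges to $2/5$ under one and to $8/65$ under the other would force this distance to be one.
\end{proof}

\begin{proof}[Proof of Proposition \ref{index}]
The averages $\bar w(l)$ decrease with $k$, so Assumption \ref{paths} holds for every $k\le k_0$. For these $k$, (\ref{rate}) gives $|\hat\iota_k-\sv(T)|=O_p(L_nn^{-1/2})$. By Theorem \ref{ident} and (\ref{tuning}), $\hat\iota_k=O_p(L_nn^{-1/2})$ for $k<k_0$, whereas $\hat\iota_{k_0}\ge1/L_n$ with probability tending to one. The threshold $n^{-1/4}$ separates the two cases.
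\end{proof}

\end{document}
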